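\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CNP}{\calF_{\mathrm{CNP}}}
\newcommand{\LAB}{\calF_{\mathrm{CNP},y}}
\newcommand{\ANP}{\calF_{\mathrm{ANP}}}
\newcommand{\TNP}{\calF_{\mathrm{TNP}}}
\newcommand{\Conv}{\calF_{\mathrm{ConvCNP}}}
\DeclareMathOperator{\Att}{Att}

\begin{document}

\title{A Short Proof of the Expressiveness Hierarchy of Neural Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
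Why does one more layer let a Neural Process represent more functions? \citet{young2026} arranges Conditional, Attentive, Transformer and Convolutional Neural Processes in a strict hierarchy, by way of Gaussian Process posteriors and Chebyshev approximation. We give a direct proof from two arguments. Differentiating an attention model in the multiplicities of its context points gives a sum over trees whose height is at most the number of attention steps, and a path cannot be written as a sum of other trees. This separates all levels of the attention branch at once. A count of coordinates separates the levels of the convolutional branch. The same count shows that one stated inclusion, of CNPs in ConvCNPs, is false; it holds for CNPs whose encoder reads only labels. We prove all the other assertions for every dimension and depth, for smooth or ReLU networks and CNN filters of fixed support.
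\end{abstract}

\section{Introduction}

A Neural Process turns a set of observations and a target location into a prediction. Conditional Neural Processes (CNPs) average an encoding of the observations, and Attentive Neural Processes (ANPs) let the target reweight that average. Transformer Neural Processes (TNPs) first pass the observations through self-attention. Convolutional CNPs (ConvCNPs) spread them over the input space and apply a CNN.

The Expressiveness Hierarchy theorem of \citet{young2026} organizes these models into two strictly increasing chains, and states that ANPs and ConvCNPs are incomparable. Its proof passes through Gaussian Process (GP) regression. It uses kernel smoothers, Neumann and Chebyshev iterations for the inverse Gram matrix, the minimax rate for approximating $1/x$ by polynomials, and a Toeplitz discretization of convolution.

None of these objects occurs in the statement, which suggests a question: \emph{Can the hierarchy be read off from the architectures themselves?}

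We show that it can. For the attention branch we take the scalar model with $m$ attention steps in which every learned map is the identity, and prove that no model with fewer steps computes it, whatever its width. The tools are the chain rule and the linear independence of exponentials. For the convolutional branch and for incomparability, we count the real numbers that reach the decoder. In each separation the competing model is free to choose all of its learned maps. The count also refutes the claimed inclusion of CNPs in ConvCNPs, so we prove that one link in a corrected form.

\section{Related Work}

The four architectures are due to \citet{garnelo2018}, \citet{kim2019}, \citet{nguyen2022} and \citet{gordon2020}. The hierarchy, and the view that $L$ self-attention layers express $L$-hop interactions, are due to \citet{young2026}, whose proof is the only earlier one we know. That proof compares consecutive TNP depths for position-based attention with scalar value weights, as polynomials in one fixed matrix. Ours lets the shallower model change its attention and its readout, and also covers representation-based attention. We use no result of that paper.

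Dimension arguments are standard for functions on sets. \citet{wagstaff2019} showed that computing a maximum forces a sum-pooled encoding to be injective, and therefore wide. \citet{syed2026} combine invariance of domain with the device of placing one point in each of several disjoint cubes. Our convolutional arguments adapt both ideas. That averaging cannot detect duplication of a multiset is also well known \citep{xu2019}.

Depth separations for transformers are known for attention without softmax \citep{levine2020} and for causally masked models of limited precision \citep{chen2024,yang2025}, and multi-hop tasks are a familiar source of hard examples \citep{sanford2024}. We treat unmasked softmax attention over the reals, and ask only about exact representation. Our use of real multiplicities comes from the view of attention as a map on measures \citep{sander2022,furuya2024}. Indexing derivatives by rooted trees goes back to \citet{cayley1857} and \citet{butcher1963}. Lemma~\ref{lem:indep} adapts the classical divide-and-differentiate proof that exponentials are linearly independent.

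\section{Preliminaries}
\label{sec:prelim}

A context is a nonempty finite multiset $C=\{(x_i,y_i)\}_{i=1}^n$ in $\R^{d_x}\times\R^{d_y}$, and $t\in\R^{d_x}$ is a target. Each class below consists of the maps $F(C,t)$ that a single model computes exactly on all contexts and targets. We take predictions to be real; for vector predictions, apply the separations to one coordinate. Absorbing the temperature into the query, write
\[
\Att\bigl(q;(k_j,v_j)_j\bigr)=\frac{\sum_j e^{q\cdot k_j}v_j}{\sum_j e^{q\cdot k_j}}.
\]
Queries and keys may have any finite dimension.

\paragraph{Conditional Neural Process (CNP).}
The class $\CNP^{(d)}$ consists of the maps $g\bigl(t,\frac1n\sum_i h(x_i,y_i)\bigr)$ with $h$ valued in $\R^d$. We write $\LAB^{(d)}$ for the subclass in which $h$ depends only on $y$.

\paragraph{Attentive Neural Process (ANP).}
The class $\ANP^{(d)}$ consists of the maps $g\bigl(t,\Att(q(t);(k_j,v_j)_j)\bigr)$, where $k_j=k(x_j,y_j)$ and $v_j=v(x_j,y_j)\in\R^d$.

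\paragraph{Transformer Neural Process (TNP).}
A model in $\TNP^{(L,d)}$ starts from states $h_i^0=h(x_i,y_i)\in\R^d$ and applies $L$ self-attention layers, with residual connections as in Young's proof:
\[
h_i^\ell=h_i^{\ell-1}+\Att\bigl(q_i^\ell;(k_j^\ell,W_\ell h_j^{\ell-1})_j\bigr).
\]
It ends with the ANP readout, whose keys and values are computed from $(x_j,y_j,h_j^L)$. An ANP is thus the case $L=0$. The vectors $q_i^\ell,k_i^\ell$ may be computed from $h_i^{\ell-1}$ (representation-based attention) or from $x_i$ (position-based attention). Layers may or may not share parameters, and $W_\ell$ may be a scalar or a matrix. Our proof applies to each of these conventions.

\paragraph{Convolutional Neural Process (ConvCNP).}
A model in $\Conv^{(L)}$ has a filter $w\ge0$, a label encoder $h$, and any finite number of channels. It computes
\begin{align*}
r_C^0(x)&=\sum_i w(x-x_i)\,\bigl(1,h(y_i)\bigr),\\
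r_C^\ell(x)&=r_C^{\ell-1}(x)+\sigma\Bigl(b_\ell+\sum_{s\in S}\phi_{\ell,s}\,r_C^{\ell-1}(x+s)\Bigr),
\end{align*}
with matrices $\phi_{\ell,s}$, and outputs $g(t,r_C^L(t))$. The first coordinate of $r_C^0$ is the density $\rho_C$. These are the residual layers with bounded filter support of \citet{young2026}. The support $S\subset\R^{d_x}$ is any fixed finite set containing $0$ and another point; Remark~\ref{rem:support} explains why it must be fixed. The activation $\sigma$ is continuous, and strictly increasing on $[0,\infty)$. Examples are the identity, ReLU, GELU, softplus and $\tanh$. Biases and the decoder absorb constants, so we may assume $\sigma(0)=0$.

\paragraph{Learned maps.}
In a ConvCNP, $w$, $h$ and $g$ are arbitrary continuous maps. In the other three architectures we take the learned maps to be smooth ($C^\infty$). Proposition~\ref{prop:regularity} transfers the result to ReLU networks.

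\section{Attentive and Transformer Neural Processes}
\label{sec:attention}

One family of examples serves the whole attention branch. It ignores the labels and reads only the first coordinate of each location. In this section we therefore set all labels to $0$ and take locations on the first axis.

\begin{definition}[Plain Attention Model]
For $m\ge1$, let $h_i^0=x_i$ and
\[
h_i^\ell=h_i^{\ell-1}+\Att\bigl(k_i^\ell;(k_j^\ell,h_j^{\ell-1})_j\bigr)\quad(1\le\ell<m),
\qquad
F_m(C,t)=\Att\bigl(t;(h_j^{m-1},h_j^{m-1})_j\bigr),
\]
where $k_j^\ell$ is $h_j^{\ell-1}$ or $x_j$ according to the convention in force.
\end{definition}

Thus $F_1\in\ANP^{(1)}$ and $F_{L+1}\in\TNP^{(L,1)}$.

\subsection{Differentiating in the Multiplicities}

Consider a target $x_0$ and a context made of an \emph{anchor} $x_*=0$ of weight $\eps_*=1$ and points $x_1,\dots,x_m$ of weights $\eps_1,\dots,\eps_m\ge0$. To evaluate a CNP, ANP or TNP on it, multiply the $j$th summand of every numerator and denominator by $\eps_j$. The output is smooth in $(\eps,x)$ on a neighborhood of $\{\eps\ge0\}$. Positive rational weights describe an ordinary context with repeated points. By continuity, two models that agree on all contexts agree for all $\eps\ge0$. They therefore have the same derivatives
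\[
D_If=\Bigl(\prod_{j\in I}\frac{\partial}{\partial\eps_j}\Bigr)f\,\Big|_{\eps=0},
\qquad I\subseteq[m]=\{1,\dots,m\}.
\]

\begin{definition}[Graph Terms]
A function is \emph{separable} if it is a finite sum of products of smooth functions of one variable. Let $T$ be a graph with vertices in $\{0,\dots,m\}$. A \emph{term on $T$} is a function
\[
a\,\exp\Bigl(\sum_{ij\text{ an edge of }T}s_{ij}(x_i,x_j)\Bigr),
\]
where $a$ and the $s_{ij}$ are separable, and $a$ involves only variables indexed by vertices of $T$.
\end{definition}

The \emph{height} of a rooted tree is the largest distance of a vertex from the root. Let $P$ be the path $0,1,\dots,m$, and put $Q=x_0x_1+x_1x_2+\dots+x_{m-1}x_m$.

\begin{lemma}[Tree Expansion]
\label{lem:trees}
Consider trees with vertex set $\{0,\dots,m\}$ and root $0$.
\begin{enumerate}
\item[(a)] If $F$ is a TNP with $L\ge0$ layers, then $D_{[m]}F$ is a finite sum of terms on trees of height at most $L+1$.
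\item[(b)] For some nonzero polynomial $b$, the function $D_{[m]}F_m-b\,e^{Q}$ is a finite sum of terms on trees other than $P$.
\end{enumerate}
\end{lemma}

The reason is that a smooth map joins trees at their common root, which leaves the height unchanged. An attention step hangs a tree below one new edge.

\subsection{Separating Consecutive Depths}

\begin{lemma}[Independence of the Path]
\label{lem:indep}
If $b$ is separable and not identically zero, then $b\,e^Q$ is not a finite sum of terms on graphs that each omit an edge of $P$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:attention}.

\begin{theorem}[Attention Depth]
\label{thm:attention}
No CNP computes $F_1$. For $L\ge0$, no TNP with $L$ layers computes $F_{L+2}$. Both statements hold in every dimension.
\end{theorem}

\begin{proof}
A tree on $\{0,\dots,m\}$ has $m$ edges, so it either equals $P$ or omits an edge of $P$. Suppose an $L$-layer TNP computes $F_m$ with $m=L+2$. Its trees have height less than $m$, so none is $P$. Equating the two expansions in Lemma~\ref{lem:trees} contradicts Lemma~\ref{lem:indep}. For a CNP take $m=1$. Then
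\[
D_{\{1\}}F=\nabla_2\, g(x_0,h(0,0))\cdot\bigl(h(x_1,0)-h(0,0)\bigr)
\]
is a term on the graph with no edges, and the same contradiction follows.
\end{proof}

\begin{proposition}[Nonsmooth Maps]
\label{prop:regularity}
(a) Theorem~\ref{thm:attention} also holds when the learned maps are finite compositions of real-analytic maps and ReLUs. (b) Even with arbitrary continuous learned maps, no CNP computes $F_1$ and no ANP computes $F_2$.
\end{proposition}

This supplement is proved in Appendix~\ref{app:regularity}.

\section{Convolutional Neural Processes}
\label{sec:conv}

A ConvCNP represents its context by a function, but each prediction reads only finitely many values of that function. We combine this with a standard consequence of invariance of domain \citep{brouwer1912}:
\begin{equation}
\label{eq:domain}
\text{a nonempty open subset of $\R^n$ has no continuous injection into $\R^N$ if $N<n$.}
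\end{equation}

\begin{theorem}[A CNP Outside Every ConvCNP Class]
\label{thm:cnp-conv}
There is a map in $\CNP^{(1)}$ that belongs to no $\Conv^{(L)}$.
\end{theorem}

\begin{theorem}[Convolutional Depth]
\label{thm:conv}
For every $L\ge0$, $\Conv^{(L+1)}\not\subseteq\Conv^{(L)}$.
\end{theorem}

For the first theorem we count channels, and for the second we count sites in the receptive field. In each case the example lets us recover more coordinates of the context than the count allows. Appendix~\ref{app:conv} gives the proofs.

\begin{remark}[Filter Support]
\label{rem:support}
If each model could choose its own finite $S$, the chain would collapse at $L=1$ for the identity and ReLU activations. Indeed, the output at any depth is a continuous function of $t$ and finitely many samples $z$ of $r_C^0$. One layer with a large support can write every $\sigma(z)$ and $\sigma(-z)$ into spare channels. The decoder then recovers the samples and finishes the computation.
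\end{remark}

\section{The Expressiveness Hierarchy}

\begin{theorem}[Expressiveness Hierarchy]
\label{thm:hierarchy}
Let $d\ge1$ and $L\ge0$.
\begin{enumerate}
\item[(a)] \textbf{Attention branch:} $\CNP^{(d)}\subsetneq\ANP^{(d)}\subsetneq\TNP^{(1,d)}\subsetneq\TNP^{(2,d)}\subsetneq\cdots$.
\item[(b)] \textbf{Convolutional branch:} $\LAB^{(d)}\subsetneq\Conv^{(0)}\subsetneq\Conv^{(1)}\subsetneq\Conv^{(2)}\subsetneq\cdots$.
\item[(c)] \textbf{Incomparability:} $\ANP^{(d)}\not\subseteq\Conv^{(L)}$ and $\Conv^{(L)}\not\subseteq\ANP^{(d)}$.
\end{enumerate}
Part (c) remains true with any class from (a) in place of $\ANP^{(d)}$.
\end{theorem}

Appendix~\ref{app:hierarchy} deduces this from Theorems~\ref{thm:attention}, \ref{thm:cnp-conv} and~\ref{thm:conv}.

\begin{remark}[The Corrected Link]
\citet{young2026} begins chain (b) with $\CNP^{(d)}$. Theorem~\ref{thm:cnp-conv} shows that this inclusion is false, even when the ConvCNP decoder sees $t$. The argument given there uses an encoder $h(y)$, and so establishes the inclusion for $\LAB^{(d)}$, as stated above.
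\end{remark}

\section{Discussion}

Table~\ref{tab:summary} lists the separating examples. Since the separations hold against every dimension, extra width never replaces a layer in either branch.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
\textbf{Example} & \textbf{Computed by} & \textbf{Not computed by} & \textbf{Obstruction}\\
\midrule
$F_m$ & $m$ attention steps & $m-1$ attention steps & Path term\\
Maximum of density samples & $L+1$ CNN layers & $L$ CNN layers & Size of receptive field\\
Average of a bump & CNP & Any ConvCNP & Number of channels\\
Context size & ConvCNP with $L=0$ & CNP, ANP, TNP & Duplication\\
\bottomrule
\end{tabular}
\caption{The four examples behind the hierarchy.}
\label{tab:summary}
\end{table}

The hierarchy concerns exact representation on contexts of all sizes. Our argument gives no approximation rates, and we make no claim about the quantitative GP depth bounds of \citet{young2026}. Two broader readings of the architectures also lie outside it. We do not separate TNP depths $L$ and $L+1$, for $L\ge1$, when arbitrary continuous functions replace the smooth or ReLU networks. Nor do we treat nonlinear CNN layers that integrate over a continuum of offsets.

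\begin{thebibliography}{99}
\small

\bibitem[Brouwer(1912)]{brouwer1912}
L.~E.~J. Brouwer. Beweis der Invarianz des $n$-dimensionalen Gebiets. \emph{Mathematische Annalen}, 71, 1912.

\bibitem[Butcher(1963)]{butcher1963}
J.~C. Butcher. Coefficients for the study of Runge--Kutta integration processes. \emph{Journal of the Australian Mathematical Society}, 3, 1963.

\bibitem[Cayley(1857)]{cayley1857}
A.~Cayley. On the theory of the analytical forms called trees. \emph{Philosophical Magazine}, 13, 1857.

\bibitem[Chen et~al.(2024)]{chen2024}
L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

\bibitem[Furuya et~al.(2024)]{furuya2024}
T.~Furuya, M.~V. de~Hoop, and G.~Peyr\'e. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

\bibitem[Garnelo et~al.(2018)]{garnelo2018}
M.~Garnelo et~al. Conditional neural processes. In \emph{ICML}, 2018.

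\bibitem[Gordon et~al.(2020)]{gordon2020}
J.~Gordon et~al. Convolutional conditional neural processes. In \emph{ICLR}, 2020.

\bibitem[Kim et~al.(2019)]{kim2019}
H.~Kim et~al. Attentive neural processes. In \emph{ICLR}, 2019.

\bibitem[Levine et~al.(2020)]{levine2020}
Y.~Levine, N.~Wies, O.~Sharir, H.~Bata, and A.~Shashua. The depth-to-width interplay in self-attention. arXiv:2006.12467, 2020.

\bibitem[Nguyen and Grover(2022)]{nguyen2022}
T.~Nguyen and A.~Grover. Transformer neural processes: Uncertainty-aware meta learning via sequence modeling. In \emph{ICML}, 2022.

\bibitem[Sander et~al.(2022)]{sander2022}
M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. In \emph{AISTATS}, 2022.

\bibitem[Sanford et~al.(2024)]{sanford2024}
C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. In \emph{ICML}, 2024.

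\bibitem[Syed et~al.(2026)]{syed2026}
A.~Syed, A.~Nambiar, and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

\bibitem[Wagstaff et~al.(2019)]{wagstaff2019}
E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, I.~Posner, and M.~Osborne. On the limitations of representing functions on sets. In \emph{ICML}, 2019.

\bibitem[Xu et~al.(2019)]{xu2019}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem[Yang et~al.(2025)]{yang2025}
A.~Yang, M.~Cadilhac, and D.~Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. In \emph{NeurIPS}, 2025.

\bibitem[Young(2026)]{young2026}
R.~Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

\end{thebibliography}

\appendix

\section{ANP and TNP Proofs}
\label{app:attention}

\subsection{Tree Expansion}

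We use the chain rule in the form
\begin{equation}
\label{eq:chain}
D_I\Psi(f)=\sum_{\pi}\Psi^{(|\pi|)}(f|_{\eps=0})\,\bigl[D_Bf:B\in\pi\bigr],
\end{equation}
where $\pi$ runs over the partitions of $I$ into nonempty blocks, and $\Psi^{(p)}$ is the $p$th derivative viewed as a multilinear map.

\begin{proof}[Proof of Lemma~\ref{lem:trees}(a)]
For $0\le i\le m$, let $\calH_i^\ell$ be the set of smooth $f(\eps,x)$ with the following property. For every $I\subseteq[m]\setminus\{i\}$, each coordinate of $D_If$ is a finite sum of terms on trees with vertex set $I\cup\{i\}$, root $i$ and height at most $\ell$. In particular, $f|_{\eps=0}$ depends only on $x_i$. Smooth functions of $x_i$ alone lie in $\calH_i^0$. There are two rules.

\emph{Rule 1: if $f\in\calH_i^\ell$ and $\Psi$ is smooth near the range of $f$, then $\Psi(f)\in\calH_i^\ell$.}
In \eqref{eq:chain}, the derivative of $\Psi$ is a function of $x_i$. Trees from different blocks share only the root, so their union is a tree of height at most $\ell$. The product of their terms is a term on this union.

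\emph{Rule 2: if $j\in[m]$, $q\in\calH_i^\ell$ and $k,v\in\calH_j^\ell$, then $\eps_je^{q\cdot k}v\in\calH_i^{\ell+1}$.}
The derivative $D_I$ vanishes unless $j\in I$. In that case $j\ne i$, and it equals $D_{I\setminus\{j\}}(e^{q\cdot k}v)$. Apply \eqref{eq:chain} to $\Psi(q,k,v)=e^{q\cdot k}v$. Each partial derivative of $\Psi$ is $e^{q\cdot k}$ times a polynomial, which at $\eps=0$ is a term on the single edge $ij$. Each block attaches a tree of height at most $\ell$, at $i$ if it differentiates $q$ and at $j$ otherwise. The resulting tree has height at most $\ell+1$.

We claim that $h_i^\ell\in\calH_i^\ell$ for $i\in[m]$, and that $h_*^\ell\in\calH_i^\ell$ for all $0\le i\le m$. This is clear for $\ell=0$. Assume it for $\ell$. An attention step with any query $q\in\calH_i^\ell$ returns $A/Z$, where
\begin{equation}
\label{eq:step}
(A,Z)=e^{q\cdot k_*}(v_*,1)+\sum_{j=1}^m\eps_j\,e^{q\cdot k_j}(v_j,1).
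\end{equation}
The anchor's summand lies in $\calH_i^\ell$ by Rule 1, and the others lie in $\calH_i^{\ell+1}$ by Rule 2. Since $Z>0$, Rule 1 gives $A/Z\in\calH_i^{\ell+1}$. Applying this to the queries of point $i$ and of the anchor, and adding the residuals, proves the claim for $\ell+1$. Applying it with $\ell=L$ to the query of the target, followed by the decoder, gives $F\in\calH_0^{L+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trees}(b)]
We follow the path through the expansion just given. In $F_m$ at $\eps=0$, the anchor has state $0$ in every layer, point $j$ has state $x_j$, and \eqref{eq:step} equals $(0,1)$. Put $f_0=F_m$ and $f_i=h_i^{m-i}$ for $i\in[m]$. Let $I_i=\{i+1,\dots,m\}$, and let $P_i$ be the path $i,i+1,\dots,m$. We show by downward induction that
\[
D_{I_i}f_i=b_i\exp\Bigl(\sum_{j>i}x_{j-1}x_j\Bigr)+(\text{terms on trees other than }P_i)
\]
for a nonzero polynomial $b_i$. For $i=m$, take $b_m=x_m$.

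For $i<m$, the function $f_i$ is $A/Z$ plus a residual, which is absent if $i=0$. The root of $P_i$ has one child, so only the one-block partition in Rule 1 can produce $P_i$. Since $(A,Z)=(0,1)$ at $\eps=0$, this partition contributes $D_{I_i}$ applied to the sum of $A$ and the residual. The residual and the anchor's summand lie in $\calH_i^{m-i-1}$, so their trees are lower than $P_i$. The trees of summand $j$ contain the edge $ij$. This leaves $j=i+1$, which contributes
\[
D_{I_{i+1}}\bigl(e^{qk}f_{i+1}\bigr),\qquad\text{where } q|_{\eps=0}=x_i\ \text{ and }\ k=f_{i+1}\text{ or }x_{i+1}.
\]
If $i=m-1$, this is $x_me^{x_{m-1}x_m}$, as required. Otherwise expand it by \eqref{eq:chain}. A block that differentiates $q$ gives $i$ a second child. Two blocks that differentiate $f_{i+1}$ give $i+1$ two children. The only remaining contribution is $c\,e^{x_ix_{i+1}}D_{I_{i+1}}f_{i+1}$, where $c=1+x_ix_{i+1}$ if $k=f_{i+1}$ and $c=1$ if $k=x_{i+1}$. Take $b_i=c\,b_{i+1}$.
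\end{proof}

\subsection{Independence of the Path}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Suppose otherwise. Then on some nonempty open box there is an identity
\[
b\,e^Q=\sum_{r=1}^R a_re^{Q_r},
\]
where $b$ is separable and has no zero in the box, and each summand is a term on a graph omitting an edge of $P$. Among all such identities and boxes, choose one with $R$ minimal. Then $R\ge1$, and $a_1$ is not identically zero on the box. Shrink the box so that $a_1$ has no zero. Let $\{i-1,i\}$ be an edge omitted by the first graph, and write $u=x_{i-1}$, $z=x_i$.

\emph{Step 1: Eliminate one term.}
The operator $f\mapsto a_1^2e^{Q_1}\,\partial_z\bigl(f/(a_1e^{Q_1})\bigr)$ kills the first summand. It sends $ae^{Q'}$ to
\[
\bigl(a_1\partial_za-a\,\partial_za_1+a\,a_1\partial_z(Q'-Q_1)\bigr)e^{Q'},
\]
whose coefficient is separable when $a$ and $Q'$ are. So it produces an identity of the same form with $R-1$ summands. By minimality, the new left side vanishes throughout the box. Hence $b\,e^{Q-Q_1}/a_1$ does not depend on $z$.

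Fix all variables other than $u$ and $z$. Because the edge is omitted, $Q-Q_1=uz+\alpha(u)+\beta(z)$ for some $\alpha,\beta$. On a rectangle we therefore have, for some function $c$,
\[
e^{uz}=\frac{c(u)\,e^{-\beta(z)}\,a_1(u,z)}{b(u,z)}.
\]

\emph{Step 2: Count independent functions.}
As $a_1$ and $b$ are separable, all the functions $z\mapsto e^{uz}$ are quotients of linear combinations of one finite list $\psi_1(z),\dots,\psi_p(z)$, with nonvanishing denominators. Choose $u_0,\dots,u_p$ in the interval of $u$, linearly independent over $\mathbb{Q}$. Any $p+1$ rational functions in $p$ indeterminates satisfy a nonzero polynomial relation. Hence so do $e^{u_0z},\dots,e^{u_pz}$ on the interval of $z$. But distinct monomials in these functions are exponentials with distinct rates, and these are linearly independent on every interval.
\end{proof}

\section{ConvCNP Proofs}
\label{app:conv}

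Both proofs use one family of contexts. Given $\eta>0$, let $w(x)=\omega(|x|)$ be a smooth bump, where $\omega$ decreases strictly from $1$ to $0$ on $[0,\eta]$ and vanishes afterwards. Let $E\subset\R^{d_x}$ be a finite set whose points are more than $2\eta$ apart, and let $e_1$ be the first basis vector. For $u\in(0,\eta)^E$, put $C_u=\{(a+u_ae_1,0):a\in E\}$. Its density with respect to $w$ satisfies
\begin{equation}
\label{eq:bump}
\rho_{C_u}(a)=\omega(u_a)\in(0,1)\qquad(a\in E),
\end{equation}
and this value determines $u_a$.

\begin{proof}[Proof of Theorem~\ref{thm:cnp-conv} (A CNP Outside Every ConvCNP Class)]
Take $\eta=1$ and $F(C,t)=\frac1n\sum_iw(x_i)$. Suppose a ConvCNP with $N$ channels computes $F$, and choose $E$ with $N+1$ points. Write $C-a$ for $C$ with its locations shifted by $-a$. The layers commute with translations, so for $a\in E$,
\[
\frac{\omega(u_a)}{N+1}=F(C_u-a,-a)=g\bigl(-a,r^L_{C_u-a}(-a)\bigr)=g\bigl(-a,r^L_{C_u}(0)\bigr).
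\]
Thus the continuous map $u\mapsto r^L_{C_u}(0)\in\R^N$ is injective, contrary to \eqref{eq:domain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv} (Convolutional Depth)]
Put $S_0=\{0\}$ and $S_{\ell+1}=S_\ell+S$. Then $S_L\subsetneq S_{L+1}$, because $0\in S$ and no nonempty finite set is closed under a nonzero translation. Take $E=S_{L+1}$, choose $\eta$ accordingly, and define
\[
G(C,t)=\max_{a\in E}\ \sigma^{\circ(L+1)}\bigl(\rho_C(t+a)\bigr),
\]
where $\sigma^{\circ\ell}$ is the $\ell$-fold iterate of $\sigma$. Each iterate is strictly increasing on $[0,\infty)$.

\emph{$L+1$ layers suffice.}
Call the density channel $(0,0)$. Using $h=0$, start a zero channel $(\ell,a)$ for each $1\le\ell\le L+1$ and $a\in S_\ell$. Write $a=a'+s$ with $a'\in S_{\ell-1}$ and $s\in S$. In layer $\ell$, let channel $(\ell,a)$ read channel $(\ell-1,a')$ at offset $s$ with coefficient $1$. Set all other coefficients and all biases to zero. From layer $\ell$ on, channel $(\ell,a)$ holds $\sigma^{\circ\ell}(\rho_C(x+a))$. The decoder takes the maximum of the channels $(L+1,a)$.

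\emph{$L$ layers do not.}
Suppose an $L$-layer model computes $G$, and let $\rho'$ be its density. When all labels are $0$, its input channels are fixed multiples of $\rho'_C$. Its output at $t=0$ then depends only on
\[
\Sigma(C)=\bigl(\rho'_C(a)\bigr)_{a\in S_L},
\]
which is additive in $C$. Hence $\Sigma(C_u)$ determines $G(C_u\cup\{(a,0)\},0)$ for each $a\in E$. By \eqref{eq:bump} this value is $\sigma^{\circ(L+1)}(1+\omega(u_a))$, which determines $u_a$. So $u\mapsto\Sigma(C_u)$ is a continuous injection from an open cube of dimension $|S_{L+1}|$ into $\R^{|S_L|}$, contrary to \eqref{eq:domain}.
\end{proof}

\section{Hierarchy Proof}
\label{app:hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy} (Expressiveness Hierarchy)]
The inclusions are the elementary ones noted by \citet{young2026}. An ANP with zero queries is a CNP. A self-attention layer with $W_\ell=0$ does nothing, and neither does a CNN layer with zero coefficients and biases. With $w\equiv1$, a ConvCNP decoder receives $(n,\sum_ih(y_i))$, from which it can compute any map in $\LAB^{(d)}$.

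\textbf{Part (a).} Padding with zeros realizes each $F_m$ in dimension $d$. Theorem~\ref{thm:attention} then makes every inclusion strict.

\textbf{Part (b).} With $w\equiv1$, a ConvCNP without layers can output $n$. No CNP, ANP or TNP can do so, since duplicating every context point leaves its output unchanged. So the first inclusion is strict. The others are strict by Theorem~\ref{thm:conv}.

\textbf{Part (c).} The map $(C,t)\mapsto n$ lies in every ConvCNP class and in no class from (a). The map of Theorem~\ref{thm:cnp-conv} lies in every class from (a) and in no ConvCNP class.
\end{proof}

\section{Proofs for Nonsmooth Maps}
\label{app:regularity}

\begin{proof}[Proof of Proposition~\ref{prop:regularity} (Nonsmooth Maps)]
The passage from contexts to real weights used only continuity, so it applies here too.

(a) Suppose such a model computes $F_m$. On the weighted context it evaluates finitely many ReLUs. Take them in order, starting with the open set of all $(\eps,x)$ with $\eps>0$. The input of each is either nonpositive throughout the current open set, or positive on a nonempty open subset, to which we pass. On the final open set, every ReLU evaluation can be replaced by zero or by the identity.

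After these replacements the learned maps are analytic, although they may differ between context points. The new output agrees with the analytic function $F_m$ on an open set, and hence for all $x$ and all $\eps\ge0$. The proofs of Lemma~\ref{lem:trees}(a) and Theorem~\ref{thm:attention} never use that different points share their maps, so they give the same contradiction.

(b) We have $F_1(C,t)=\partial_t\log\sum_je^{tx_j}$. For fixed $n$, integrating from $t=0$ recovers $\sum_je^{tx_j}$, and hence the points $x_1<\dots<x_n$. The mean encoding of a CNP computing $F_1$ would be injective on these tuples, contrary to \eqref{eq:domain} when $n>d$.

Next take $t=0$, the anchor, and any number of fixed locations $x_i$ with weights $\eps_i$. An ANP depends on $\eps$ only through $d+1$ affine forms, namely its numerator and denominator. If it computes $F_2$, the Hessian of $F_2$ in $\eps$ has rank at most $d+1$ for $\eps>0$, and so also at $\eps=0$. Direct expansion gives
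\[
F_2=2\sum_j\eps_jx_j+\sum_{i,j}\eps_i\eps_j\,x_j\,(e^{x_ix_j}-3)+O(|\eps|^3),
\]
so that Hessian has entries $(x_i+x_j)(e^{x_ix_j}-3)$. The functions $z\mapsto(u+z)(e^{uz}-3)$, for $u=1,\dots,d+2$, grow at different rates and are therefore linearly independent. Their values at some $d+2$ points $z$ form a nonsingular matrix. Including these $u$ and $z$ among the locations gives rank at least $d+2$, a contradiction.
\end{proof}

The proof of Theorem~\ref{thm:cnp-conv} works equally well with the bump $w(x)=\max(0,1-|x|^2)$. Hence all of Theorem~\ref{thm:hierarchy} holds for the networks of Proposition~\ref{prop:regularity}(a).

\end{document}
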